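\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Simple Proof of the Accuracy Guarantee for\\ Parallel Voting Decision Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel Voting Decision Tree (PV-Tree) saves communication by letting machines vote on which attributes deserve a global examination. Its main guarantee, due to Meng et al.\ (2016), is a lower bound on the probability that the most informative attribute is selected. The original proof treats classification and regression separately, and rests on a cube-root limit theorem for estimated split points. In this paper, we give one short proof for both tasks. It uses the fact that the weighted impurity of a set cannot increase when the set shrinks. This reduces all the splits of an attribute to finitely many fixed sets, to which the ordinary law of large numbers applies. No smoothness is needed, and the best split point need not be unique or even exist. For classification and for sub-Gaussian regression, the same proof removes the unspecified remainder term from the bound. A few more lines extend the bound from the outcome of the vote to the attribute finally returned.
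\end{abstract}

\section{Introduction}

A decision tree \cite{breiman,quinlan} is grown by splitting each node on the attribute of largest gain. When the data are spread over $M$ machines, computing every gain globally is expensive. PV-Tree \cite{meng} lets each machine vote for $k$ attributes, and examines only the $2k$ with the most votes. Theorem 4.1 of Meng et al.\ \cite{meng} says that the best attribute is likely to be selected. The difficulty in proving it is that an empirical gain is maximized over all split points, so the split being evaluated depends on the data. Two ways of handling this are relevant here.\footnote{Confidence bounds for the gain of a given split are studied for streaming trees \cite{domingos,derosa}, and Klusowski and Tian \cite{klusowski} use optimized variance gains to separate relevant from irrelevant attributes. We do not use these results.}

\emph{Split-point asymptotics}: The proof in \cite{meng}, which is the only earlier proof of the theorem that we know, compares the empirical and population optimizers. It divides the error into three terms and controls the third by the cube-root asymptotics of Banerjee and McKeague \cite{banerjee}, quoted for regression and adapted for classification. Those results assume a unique best split, near which the attribute has a smooth positive density and the regression function has a nonzero derivative. This excludes discrete attributes, and attributes independent of the label.

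\emph{Uniform laws for the ingredients}: One may instead show that the counts and label sums converge uniformly over split points, and then carry this through the formula for the gain, whose denominators vanish at extreme splits. The closest work we know is that of Li and Melikechi \cite{li}, who prove convergence of the best variance gain of a continuous attribute. They use the Glivenko--Cantelli theorem together with a second uniform law for label sums (their Lemma S2.3).

In this paper, we work directly with the impurity, which is itself monotone. The proof has three steps. 1) \emph{Finite reduction}. We group the split points by the impurity of the left child, and replace the children in each group by their intersections. 2) \emph{Local voting}. The law of large numbers on these finitely many sets shows that a machine rarely ranks a worse attribute above the best one. 3) \emph{Global voting}. A count of the votes gives the binomial bound. We quote no uniform law or limit distribution, and never locate an empirical split point. Atoms and nearly empty children need no separate treatment.

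Several of the ideas are borrowed. Monotonicity of the weighted impurity is well known: Appel et al.\ \cite{appel} use it to prune attributes, and Zhang and Luo \cite[Lemma 2.1]{zhang} use it to analyze minimax splits. Treating entropy and variance together is also standard (see, e.g., \cite{bourel}). Our grouping is the device from the classical proof of the Glivenko--Cantelli theorem \cite[Theorem 19.1]{vaart}, with impurity in place of probability; lower bounds on impurity over a bucket of split points also appear in the BOAT algorithm \cite{gehrke}. The vote count is from \cite{meng}. Our contribution is the short proof obtained by combining them.

\section{Decision Tree}

The training points are independent copies of $(X,Y)$, where $X\in\R^d$, with an arbitrary joint distribution $P$. As in \cite{meng}, we study one fixed node, that is, a nonrandom measurable set $O\subseteq\R^d$. We write $\one_A$ for the indicator of $X\in A$. In classification, $Y\in\{1,\dots,K\}$. In regression, $Y$ is real and $\E[Y^2\one_O]<\infty$, so that the variance at the node is defined. We call the problem \emph{light-tailed} if it is a classification problem, or if $\E[e^{\lambda Y^2}\one_O]<\infty$ for some $\lambda>0$. This includes bounded and sub-Gaussian labels.

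\begin{definition}
The impurity of a measurable set $A\subseteq O$ is
\[
I(A)=\begin{cases}
P(X\in A)\,H(Y\mid X\in A)&\text{in classification},\\
P(X\in A)\,\mathrm{Var}(Y\mid X\in A)&\text{in regression},
\end{cases}
\]
where $H$ is entropy, and $I(A)=0$ if $P(X\in A)=0$. Splitting on attribute $j$ at $w$ creates the children $L_w=O\cap\{x_j<w\}$ and $R_w=O\cap\{x_j\ge w\}$. The gain of attribute $j$ is
\[
G_j=I(O)-\inf_{w\in\R}\,\bigl[I(L_w)+I(R_w)\bigr].
\]
\end{definition}

Thus $G_j$ is the information gain $IG_j$ or the variance gain $VG_j$ of \cite{meng}.\footnote{There the node is written as $\{w_1\le X_j\le w_2\}$. Our proof is unchanged if $O$ depends on $j$, or if $w$ is restricted throughout to a fixed nonempty set of split points. If $n$ is to count only the points inside the node, replace $P$ by its conditional distribution given $X\in O$.} We write $I_n$ and $G_{n,j}$ for the same quantities under the empirical distribution of $n$ points.

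\section{PV-Tree}

We recall the three stages of the algorithm of \cite{meng}. Each of $M$ machines holds its own $n$ training points, and $1\le k\le d$. Ties may be broken in any way.

\emph{Local Voting}: Each machine computes the gains $G_{n,j}$ from its points, and votes for the $k$ attributes with the largest values.

\emph{Global Voting}: The $\min\{2k,d\}$ attributes with the most votes are \emph{selected}.

\emph{Best Attribute Identification}: The gains of the selected attributes are recomputed from all $Mn$ points, and the attribute with the largest one is \emph{returned}.

\section{Theoretical Analysis}

Order the attributes so that $G_{(1)}\ge\dots\ge G_{(d)}$. Attribute $(1)$ is the most informative one. Let $l_{(j)}=(G_{(1)}-G_{(j)})/2$; this is the quantity $l_{(j)}(k)$ of \cite{meng}, which does not depend on $k$. The first part of the following statement is their main theorem, and its last sentence is an addition.

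\begin{theorem}\label{main}
In both classification and regression, for any constants $c_{(j)}>0$ there are nonnegative sequences $\alpha_{(j)}(n)\to0$, independent of $M$ and $k$, such that PV-Tree selects attribute $(1)$ with probability at least
\begin{equation}\label{bound}
\sum_{m=\lfloor M/2\rfloor+1}^{M}\binom Mm(1-\Delta)^m\Delta^{M-m},
\end{equation}
where
\[
\Delta=\min\Bigl\{1,\sum_{j=k+1}^d\delta_{(j)}(n)\Bigr\},\qquad
\delta_{(j)}(n)=\alpha_{(j)}(n)+4e^{-c_{(j)}n\,l_{(j)}^2}.
\]
In the light-tailed case the $\alpha_{(j)}(n)$ decay exponentially, and for suitable $c_{(j)}>0$, depending only on $P$ and $O$, they can be taken to be zero.
\end{theorem}

The cap $\Delta\le1$ is left implicit in \cite{meng}. It is needed: for $M=2$ the expression is $(1-\Delta)^2$, which could otherwise exceed $1$.

The complete proof is in Appendix \ref{app1}. Its idea is that shrinking both children of a split can only lower their empirical impurity, whatever the sample. One pair of slightly shrunken children therefore gives a lower bound for a whole group of splits, and finitely many groups suffice. We make three comments on the statement.

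1. \emph{Local sample size $n$:} The theorem in \cite{meng} states no rate for $\alpha_{(j)}(n)$, so its exponential term does not by itself give a rate of convergence. The last sentence of Theorem \ref{main} does.

2. \emph{Constants $c_{(j)}$:} The first part allows any constants, including those chosen in \cite{meng}. The constants that give $\alpha_{(j)}=0$ may be smaller. They depend on the distribution, including the gaps $l_{(j)}$, and we do not estimate them.

3. \emph{Distribution of the attributes:} The attributes may be discrete, continuous or mixed, and may depend on one another. The infimum defining $G_j$ need not be attained.

Selection by the vote is the event analyzed in \cite{meng}. One can also ask that the last stage return the best attribute, and a bound of the same form holds for this.

\begin{theorem}\label{final}
Let $k<d$. Theorem \ref{main} also holds for the event that PV-Tree returns an attribute of gain $G_{(1)}$, except that $\alpha_{(d)}$ may depend on $M$ when the problem is not light-tailed. If $G_{(1)}>G_{(2)}$, the returned attribute on this event is $(1)$.
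\end{theorem}

Appendix \ref{app2} gives the proof, and an example showing that the exception is necessary.

\section{Conclusions}

The accuracy guarantee of PV-Tree follows from the monotonicity of impurity, the law of large numbers and a count of votes. The proof uses only properties (a) and (b) below, so it applies to any other nonnegative impurity that has them.

\section{Appendices}

Call a nonnegative sequence \emph{negligible} if it tends to $0$ and, in the light-tailed case, is at most $Ce^{-\gamma n}$ for some $C,\gamma>0$. A finite sum of negligible sequences is negligible.

We quote two facts about the mean $\bar Z_n$ of $n$ independent copies of an integrable real variable $Z$. For each $\eta>0$, the probability $\Pr(|\bar Z_n-\E Z|\ge\eta)$ tends to $0$ (the weak law of large numbers). If $\E e^{\lambda|Z|}<\infty$ for some $\lambda>0$, it is at most $2e^{-\gamma n}$ for some $\gamma>0$ (Chernoff's bound \cite{chernoff}). The second fact is needed only for the light-tailed additions.

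The impurity has two elementary properties.

\medskip\noindent
\textbf{(a) $I$ and $I_n$ are nonnegative and monotone under inclusion.} Under any distribution,
\[
I(A)=\inf_a\E[\ell(a,Y)\one_A]\qquad\text{with }\ell\ge0.
\]
In regression, $a\in\R$ and $\ell(a,y)=(y-a)^2$. In classification, $a$ is a positive probability vector and $\ell(a,y)=-\log a_y$.

\medskip\noindent
\textbf{(b) $I(A)$ is a continuous function $\varphi$ of a mean vector $u=\E[T(Y)\one_A]$,} and $I_n(A)$ is the same function of the sample mean. In classification, $T(Y)$ lists the $K$ class indicators, and
\[
\varphi(u)=\Bigl(\sum_y u_y\Bigr)\log\Bigl(\sum_y u_y\Bigr)-\sum_y u_y\log u_y
\quad\text{on }[0,\infty)^K,
\]
with $0\log0=0$. In regression, $T(Y)=(1,Y,Y^2)$ and $\varphi(u)=u_2-u_1^2/u_0$, with $\varphi(0)=0$. Here the domain is $\{u_0>0,\ u_1^2\le u_0u_2\}\cup\{0\}$, and continuity at $0$ follows from $0\le\varphi(u)\le u_2$.

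\medskip
By (b) and dominated convergence,
\begin{equation}\label{limit}
I(S_m)\to I(S)\quad\text{whenever } S_m\downarrow S .
\end{equation}
By (b) and the quoted facts, applied to each coordinate of $T(Y)\one_S$,
\begin{equation}\label{fixed}
\Pr\bigl(|I_n(S)-I(S)|\ge\epsilon\bigr)\quad\text{is negligible for each fixed $S\subseteq O$ and $\epsilon>0$.}
\end{equation}

\subsection{Proof of Theorem \ref{main} for classification and regression}\label{app1}

\emph{Step 1: finite reduction.} Fix an attribute $j$ and $\epsilon>0$. We show that
\begin{equation}\label{gain}
\Pr\bigl(|G_{n,j}-G_j|\ge4\epsilon\bigr)\quad\text{is negligible.}
\end{equation}
Let $r=\inf_w[I(L_w)+I(R_w)]$, and choose $v$ with $I(L_v)+I(R_v)<r+\epsilon$. Divide the split points into the groups
\[
W_i=\{w: i\epsilon\le I(L_w)<(i+1)\epsilon\},\qquad i=0,1,\dots,\lfloor I(O)/\epsilon\rfloor,
\]
which cover all $w$ by (a). For each nonempty group, put
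\[
A_i=\bigcap_{w\in W_i}L_w,\qquad B_i=\bigcap_{w\in W_i}R_w.
\]
Every $w\in W_i$ has $I(L_w)\ge i\epsilon$ and $I(R_w)\ge r-I(L_w)\ge r-(i+1)\epsilon$. Each of the two intersections is the limit of a decreasing sequence of its members, since these are nested half-lines in $x_j$ intersected with $O$. By \eqref{limit} both lower bounds pass to the intersections, so
\[
I(A_i)+I(B_i)\ge r-\epsilon.
\]
By \eqref{fixed}, outside an event of negligible probability, $|I_n-I|<\epsilon$ on all of the finitely many nonrandom sets $O,L_v,R_v,A_i,B_i$. In that case $I_n(L_v)+I_n(R_v)<r+3\epsilon$, while for every $i$ and every $w\in W_i$, (a) gives
\[
I_n(L_w)+I_n(R_w)\ge I_n(A_i)+I_n(B_i)>r-3\epsilon.
\]
The empirical infimum is therefore within $3\epsilon$ of $r$. Since $|I_n(O)-I(O)|<\epsilon$, this proves \eqref{gain}.

\medskip\noindent
\emph{Step 2: local voting.} Let $p_j(n)=\Pr(G_{n,(j)}\ge G_{n,(1)})$. We arrange that $p_j(n)\le\delta_{(j)}(n)$. If $l_{(j)}=0$, this holds with $\alpha_{(j)}=0$. If $l_{(j)}>0$, the event forces one of the two empirical gains to differ from its population value by at least $l_{(j)}$. So $p_j$ is negligible by \eqref{gain}, and we take $\alpha_{(j)}=p_j$.

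In the light-tailed case we may instead take $\alpha_{(j)}=0$. Write $p_j(n)\le Ce^{-\gamma n}$ with $C\ge4$, and put $\theta=\log4/\log C\in(0,1]$. Then $p_j(n)\le p_j(n)^\theta\le4e^{-\theta\gamma n}$, so $c_{(j)}=\theta\gamma/l_{(j)}^2$ works.

Call a machine \emph{good} if $G_{n,(1)}>G_{n,(j)}$ on its data for all $j>k$. On a good machine at most $k-1$ other attributes score as high as $(1)$, so it votes for $(1)$. By the union bound, each machine is good with probability at least $1-\Delta$.

\medskip\noindent
\emph{Step 3: global voting.} There are $kM$ votes in total, so fewer than $2k$ attributes receive more than $M/2$ votes, and all of these are selected. Hence $(1)$ is selected whenever more than $M/2$ machines are good. The machines are independent, so this has probability at least \eqref{bound}. \hfill$\Box$

\subsection{Proof of Theorem \ref{final}}\label{app2}

If $l_{(d)}=0$, all gains are equal and there is nothing to prove, so assume $l_{(d)}>0$. Let $U_1,\dots,U_M$ be independent and uniform on $[0,1]$, and let $b(x)$ be the probability that more than half of them exceed $x$. Then $b$ is nonincreasing, $b(x)=0$ for $x\ge1$, and \eqref{bound} equals $b(\Delta)$. For $x,t\ge0$ with $x+t\le1$,
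\begin{equation}\label{shift}
b(x)-t^M\ge b(x+t),
\end{equation}
because the event that all $U_i$ lie in $(x,x+t]$ is counted by $b(x)$ and not by $b(x+t)$.

The sequence $\rho(N)=\sum_{j:\,l_{(j)}>0}p_j(N)$ is negligible by Step 2. Choose a negligible sequence $t=t(n)$ with $\rho(Mn)\le t^M$, as follows. In the light-tailed case, $\rho(N)\le Ce^{-\gamma N}$ with $C\ge1$, and $t=Ce^{-\gamma n}$ works for all $M$. Otherwise take $t=\rho(Mn)^{1/M}$.

Put $x=\sum_{j>k}p_j(n)$. By the argument of Steps 2 and 3, attribute $(1)$ is selected with probability at least $b(x)$. If it is selected and an attribute of smaller gain is returned, then that attribute ties or beats $(1)$ on the $Mn$ pooled points. This has probability at most $\rho(Mn)\le t^M$. By \eqref{shift}, an attribute of gain $G_{(1)}$ is thus returned with probability at least $b(x+t)$; for $x+t>1$ this is trivial.

Finally, choose $\delta_{(d)}$ as in Step 2, with the negligible sequence $\min\{1,p_d+t\}$ in place of $p_d$. Since $k<d$, we get $\Delta\ge\min\{1,x+t\}$, and so $b(x+t)\ge b(\Delta)$. \hfill$\Box$

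\medskip\noindent
\textbf{The exception for heavy tails is necessary.} This example is not used in the proofs. Work at the root with $d=2$ and $k=1$, so that both attributes are selected. Let $X_1\sim\mathrm{Bernoulli}(1/2)$, $X_2\sim\mathrm{Bernoulli}(1/5)$ and $\xi$ be independent, with $\Pr(\xi>z)=z^{-3}$ for $z\ge1$. Let $Y=X_1+\xi$. Then $\E Y^2<\infty$, $G_1=1/4$ and $G_2=0$. On $N=Mn$ points, a binary attribute with sample mean $\bar x_j\in(0,1)$ has
\[
\sqrt{G_{N,j}}=\frac{\bigl|N^{-1}\sum_i(x_{i,j}-\bar x_j)y_i\bigr|}{\sqrt{\bar x_j(1-\bar x_j)}}.
\]
With probability $N^{-3}/5$, the first point has $X_2=1$ and $\xi>N$, so that $s=y_1/N>1$. Apply the law of large numbers to the other points. With conditional probability tending to $1$, uniformly in such a first point,
\[
\sqrt{G_{N,2}}\ \ge\ 1.9s\ >\ 1.1s+0.6\ \ge\ \sqrt{G_{N,1}}.
\]
So for large $N$ the wrong attribute is returned with probability at least $(Mn)^{-3}/10$. If $\alpha_{(2)}$ could be chosen independently of $M$, we could fix $n$ with $\Delta<1/2$, and \eqref{bound} would make this probability exponentially small in $M$, a contradiction.

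\end{document}
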